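# Detailed Balance for Stochastic Gradient Descent over $\mathcal P_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, the Gaussian model of stochastic gradient descent (SGD) becomes a Langevin diffusion when its drift and noise are matched, and its long-time behavior is then described by a Gibbs law. We ask whether this can happen for SGD over the Wasserstein space $\mathcal P_2$. We consider losses that depend on finitely many smooth features whose gradients generate a dense Lie algebra. Every law in detailed balance with the Gaussian model at step size $h$ is shown to be concentrated on measures with at most $C/h$ atoms. This remains true after any modification of the drift by finitely many smooth gradient fields, and the order $1/h$ is attained. We then study a convex moment-reconstruction problem whose drift and noise are exactly matched. Unless the inverse temperature is an integer, and for small steps at fixed temperature, the entropy of the SGD iterates grows linearly almost surely, even from a smooth global minimizer.

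## 1 Introduction

Stochastic gradient descent minimizes an expected loss $F(x)=\mathbb E_\gamma[f(x,\gamma)]$ by the iteration $x_{n+1}=x_n-h\nabla f(x_n,\gamma_n)$. For small step size $h$ it is modeled by the diffusion
$$
dX_t=-\nabla F(X_t)\,dt+\sqrt h\,\Sigma(X_t)^{1/2}\,dW_t,
$$
where $\Sigma$ is the covariance of the stochastic gradient [LTE19]. When $\Sigma=\sigma^2I$, this is a Langevin diffusion, reversible for the Gibbs density proportional to $e^{-2F/(h\sigma^2)}$. Reversibility lets one read the step size as a temperature, and it underlies the classical theory of simulated annealing [GH86].

Oprea, Li and Yang [OLY26] study the corresponding algorithm for an objective $E(\rho)=\mathbb E_\gamma[\mathcal E_\gamma(\rho)]$ on probability measures:
$$
\rho_{n+1}=\bigl(\mathrm{Id}-hu_{\gamma_n}(\cdot,\rho_n)\bigr)_\#\rho_n,
\qquad u_\gamma=\nabla_x\frac{\delta\mathcal E_\gamma}{\delta\rho}. \tag{1}
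$$
They replace $u_\gamma$ by a Gaussian field with the same mean $\bar u_\rho$ and covariance kernel $K_\rho$, and compare the two iterations on finite time intervals. Their Gaussian iteration is the Euler–Maruyama scheme for the characteristics of
$$
d\rho=\nabla\cdot(\rho\,\bar u_\rho)\,dt+\frac h2\,\nabla^2:\bigl(K_\rho(x,x)\rho\bigr)\,dt+\sqrt h\,\nabla\cdot(\rho\,dW^{\rho}), \tag{2}
$$
where the noise is white in time and has spatial covariance $K_\rho$. Equations of this form are well posed for Lipschitz coefficients [GGK22], and after a drift correction of order $h$ they approximate SGD to second order [GKK24]. Random perturbations of measure-valued dynamics have also been proposed for global optimization [SGGK26]. We ask whether the Langevin picture carries over: **can (2), with a suitable drift, be in detailed balance with a law on $\mathcal P_2$, and what can such a law look like?**

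Existing theory leaves this open for three reasons. First, the familiar obstruction in finite dimensions is a mismatch between drift and noise [CS18]. It can be removed by changing the drift, so it says nothing about dynamics designed to be reversible.

Second, reversible diffusions on measures with infinite support do exist. Von Renesse and Sturm [vRS09] construct them in dimension one, and Dello Schiavo [DS24] treats large families with infinitely many atoms. The drifts of these processes contain sums over the gaps or over the atoms of the measure. They are not continuous on $\mathcal P_2$, whereas the drift of SGD with smooth losses is.

Third, the closest negative result concerns a different noise. Konarovskyi, Lehmann and von Renesse [KLvR19, KLvR20] prove that the Dean–Kawasaki equation with space-time white noise and smooth potential has solutions only on empirical measures. There the dynamics itself fails to exist. Equation (2) has smooth noise, can be started from any measure, and preserves smooth densities, so an obstruction can only appear at equilibrium.

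Our main result, Theorem 1, identifies this obstruction. For losses built from finitely many sufficiently rich features, detailed balance forces the measure to have at most $C/h$ atoms. In particular, a system of more than $C/h$ distinct particles is never in detailed balance. Theorem 2 shows what happens instead in a least-squares problem whose drift and noise are exactly matched: the iteration (1) keeps fitting the data while its entropy diverges linearly.

The proof of Theorem 1 has two ingredients. Detailed balance gives a change-of-variables formula along every Lie bracket of the feature gradients, with a continuous logarithmic derivative. A counting argument then shows that such a formula cannot accommodate a light cluster of mass. This second step is in the spirit of Weil's theorem that groups carrying quasi-invariant measures are essentially locally compact [Wei40].

Section 2 introduces the generator and the change-of-variables formula. Section 3 states and proves the main result. Section 4 gives examples showing that it is sharp and proves the entropy growth. Section 5 discusses limitations.

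## 2 Mathematical background

We work on the torus $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$, so that Gaussian steps need no projection. Lebesgue measure is normalized to have mass one. The space $\mathcal P_2=\mathcal P_2(\mathcal X)$ is compact. We write $\langle\rho,f\rangle=\int f\,d\rho$. The entropy is $H(\rho)=\int\rho\log\rho\,dx\ge0$, with $H(\rho)=\infty$ if $\rho$ has no density.

### 2.1 Cylinder functionals and flows

Let $\mathscr C$ be the algebra of functionals
$$
G(\rho)=g(\langle\rho,f_1\rangle,\dots,\langle\rho,f_n\rangle)
$$
with $g$ and $f_i$ smooth. It is dense in $C(\mathcal P_2)$ by the Stone–Weierstrass theorem. For an open set $U\subset\mathcal P_2$, let $\mathscr C_U$ consist of those $G\in\mathscr C$ whose support lies in $U$. By density and composition with a smooth cutoff, every compact subset of $U$ has a neighborhood on which some element of $\mathscr C_U$ equals one.

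For a smooth vector field $V$, we write $e^{tV}$ both for its flow and for the induced pushforward on $\mathcal P_2$. The Lions derivative of $G$ in the direction $V$ is
$$
D_VG(\rho):=\frac d{dt}\Big|_{t=0}G(e^{tV}\rho)=\sum_i\partial_ig\;\langle\rho,V\cdot\nabla f_i\rangle .
$$
Both $D_V$ and composition with $e^{tV}$ preserve $\mathscr C$. With the convention $[X,Y]=(\nabla Y)X-(\nabla X)Y$, we have $D_XD_Y-D_YD_X=D_{[X,Y]}$. We will use the observation that
$$
V(z)=0\quad\Longrightarrow\quad D_VG(\delta_z)=0\quad\text{for all }G\in\mathscr C. \tag{3}
$$

### 2.2 The Gaussian model and its generator

Fix smooth features $\varphi_1,\dots,\varphi_m$ and consider
$$
\mathcal E_\gamma(\rho)=\ell_\gamma(\Phi(\rho)),\qquad \Phi(\rho)=(\langle\rho,\varphi_1\rangle,\dots,\langle\rho,\varphi_m\rangle).
$$
Moment reconstruction has this form, as does a mean-field two-layer network with finitely many training inputs. Set $V_j=\nabla\varphi_j$ and $D_j=D_{V_j}$, so that $u_\gamma=\sum_j\partial_j\ell_\gamma(\Phi)V_j$.

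Let $\mu(z)$ and $\Sigma(z)$ be the mean and covariance of $\nabla\ell_\gamma(z)$, always evaluated at $z=\Phi(\rho)$. By Itô's formula and the identity $(\nabla V_k)V_j+(\nabla V_j)V_k=\nabla(V_j\cdot V_k)$, the generator of (2) on $\mathscr C$ is
$$
L_h=-\sum_j\mu_jD_j+\frac h2\sum_{j,k}\Sigma_{jk}\Bigl(D_jD_k-\frac12D_{\nabla(V_j\cdot V_k)}\Bigr). \tag{4}
$$
A *gradient drift* is a finite sum $B=\sum_lc_lD_{\nabla\psi_l}$ with $c_l\in\mathscr C$ and $\psi_l$ smooth.

**Definition 1 (Gibbs state).** A Borel probability measure $\Pi$ on $\mathcal P_2$ is a *Gibbs state* of an operator $L$ if
$$
\int F\,LG\,d\Pi=\int G\,LF\,d\Pi\qquad\text{for all }F,G\in\mathscr C .
$$

Every reversible law of a diffusion with generator $L$ is a Gibbs state. The definition requires no reference measure on $\mathcal P_2$.

### 2.3 Integration by parts and change of variables

Let $\Pi$ be a probability measure on $\mathcal P_2$ and let $U$ be open. We call $b\in\mathscr C$ a *logarithmic derivative of $\Pi$ along $V$ on $U$* if
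$$
\int(D_VF+bF)\,d\Pi=0\qquad\text{for all }F\in\mathscr C_U. \tag{5}
$$
This condition is linear in the pair $(V,b)$. It also passes to brackets and can be integrated along flows.

**Proposition 1.** *If $b_X$ and $b_Y$ are logarithmic derivatives along $X$ and $Y$ on $U$, then*
$$
b_{[X,Y]}:=D_Xb_Y-D_Yb_X \tag{6}
$$
*is a logarithmic derivative along $[X,Y]$ on $U$.*

*Proof.* The space $\mathscr C_U$ is an ideal preserved by $D_X$ and $D_Y$. Two applications of (5) give
$$
\int D_XD_YF\,d\Pi=-\int b_XD_YF\,d\Pi=\int(D_Yb_X+b_Xb_Y)F\,d\Pi .
$$
Exchange $X$ and $Y$ and subtract. ∎

**Proposition 2.** *Suppose (5) holds. Let $A$ be a Borel set with $e^{sV}A\subset U$ for $0\le s\le t$. Then*
$$
\Pi(e^{tV}A)=\int_A\exp\Bigl(\int_0^tb(e^{sV}\rho)\,ds\Bigr)\,\Pi(d\rho). \tag{7}
$$

*Proof.* The flow acts as a strongly continuous group on $C(\mathcal P_2)$. The space $\mathscr C$ is dense, invariant and contained in the domain of the generator $D_V$, so it is a core [EN00, Proposition II.1.7]. Multiplying approximations by a cutoff in $\mathscr C_U$, we extend (5) to every element of that domain whose support lies in $U$.

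The set $U_t=\{\rho:e^{sV}\rho\in U\text{ for }0\le s\le t\}$ is open. For $F\in\mathscr C_{U_t}$ and $0\le s\le t$, define $F_s$ by
$$
F_s(e^{sV}\rho)=F(\rho)\exp\Bigl(-\int_0^sb(e^{\tau V}\rho)\,d\tau\Bigr).
$$
Then $F_s$ lies in the domain of $D_V$, has support in $U$, and satisfies $\partial_sF_s=-(D_V+b)F_s$. Hence $\int F_t\,d\Pi=\int F\,d\Pi$.

Both sides of this identity are integrals of $F$ against finite measures, so it extends to bounded Borel $F$ vanishing outside $U_t$. Taking $F=\mathbf 1_A\exp\bigl(\int_0^tb\circ e^{\tau V}d\tau\bigr)$ gives (7). ∎

## 3 Rigidity result

Suppose that a Gibbs state charges measures with most of their mass near a point $z_0$ and a light cluster near another point $z_1$. Shrink the light cluster to diameter $\delta$. It then has at least order $1/\delta$ disjoint positions of comparable probability, so shrinking must reduce the probability by a factor of order $\delta$. On the other hand, (7) expresses this reduction through a continuous functional of the measure, which hardly notices a cluster of small mass. These statements conflict once the cluster is light enough.

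### 3.1 Main results

**Assumption 1.**

- **(A1)** The fields $V_1,\dots,V_m$ are linearly independent, and the Lie algebra $\mathfrak g$ that they generate is dense in $C^3(\mathcal X;\mathbb R^d)$.
- **(A2)** The functions $\mu$ and $\Sigma$ are smooth, and $\Sigma$ is positive definite.

**Remark 1.** Density conditions like (A1) are standard in ensemble control [AS22]. Proposition 3 below shows that $d(d+3)$ trigonometric features suffice. On the circle these are $\cos x,\sin x,\cos2x,\sin2x$. Adding features preserves the density of $\mathfrak g$.

**Theorem 1 (Main result).** *Let Assumption 1 hold, and let $B_0,B_1$ be gradient drifts. There is a constant $C$ such that, for every $0<h\le1$, every Gibbs state of*
$$
L=L_h+B_0+hB_1
$$
*is concentrated on measures whose support has at most $C/h$ points.*

The choice $B_0=B_1=0$ gives (2). The drift correction of [GKK24] has the form $hB_1$. With $B_0$ one can add a cylinder functional as a regularizer, or cancel the original drift and replace it by the gradient preconditioned with the noise covariance. None of these changes produces a Gibbs state that charges densities, or any measures with infinite support.

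### 3.2 Proof of the main result

Extend $V_1,\dots,V_m$ to a basis $V_k=\nabla\varphi_k$, $1\le k\le p$, of the span of all fields occurring in (4), $B_0$ and $B_1$. Then
$$
L=\sum_{j,k\le m}D_j\,a_{jk}D_k+\sum_{k\le p}\beta_kD_k,\qquad a=\frac h2\Sigma,
$$
where each $\beta_k\in\mathscr C$ is affine in $h$. Put $\Gamma(F,G)=\sum_{j,k\le m}a_{jk}D_jF\,D_kG$.

Let $\Pi$ be a Gibbs state. Since $L1=0$ and $L(FG)=F\,LG+G\,LF+2\Gamma(F,G)$, we have
$$
\int LG\,d\Pi=0,\qquad\int\bigl(F\,LG+\Gamma(F,G)\bigr)\,d\Pi=0. \tag{8}
$$
Let $\mathcal S\subset\mathcal P_2$ be the topological support of $\Pi$. The first lemma adapts Bony's propagation principle [Bon69].

**Lemma 1.** *The set $\mathcal S$ is invariant under the flow of every smooth vector field.*

*Proof.* Fix $F\in\mathscr C$ and let $F^*=\max_{\mathcal S}F$. We claim that $\Gamma(F,F)=0$ at some maximizer. Otherwise, by compactness, there is $c>0$ such that $\Gamma(F,F)\ge c$ on $\mathcal S\cap\{F\ge F^*-\varepsilon\}$ for all small $\varepsilon$.

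Let $\chi(u)=e^{-1/u}\mathbf 1_{u>0}$ and $u=F-F^*+\varepsilon$. Where $u>0$,
$$
L\chi(u)=\chi'(u)\bigl[LF+(u^{-2}-2u^{-1})\,\Gamma(F,F)\bigr].
$$
For small $\varepsilon$, the function $L\chi(u)$ is therefore positive on $\mathcal S\cap\{u>0\}$ and zero on the rest of $\mathcal S$. Since $\Pi(u>0)>0$, this contradicts (8) and proves the claim.

Fix $j\le m$ and let $f(t)=\max_{\mathcal S}F\circ e^{tV_j}$. By the claim and (A2), $D_j(F\circ e^{tV_j})$ vanishes at some maximizer. Taylor's formula at this maximizer gives
$$
f(t+s)\ge f(t)-\tfrac12\|D_j^2F\|_\infty s^2\qquad\text{for all }s,t\in\mathbb R.
$$
Thus $f$ is constant. Since $\mathscr C$ is dense, the compact sets $e^{tV_j}\mathcal S$ and $\mathcal S$ coincide.

By the Lie–Trotter product and commutator formulas, the smooth fields whose flows preserve the closed set $\mathcal S$ form a Lie algebra. This algebra is closed under $C^1$ limits, so (A1) finishes the proof. ∎

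Define the Gram matrix and the open set on which it is invertible:
$$
Q_{kl}(\rho)=\langle\rho,V_k\cdot V_l\rangle\quad(k,l\le p),\qquad U=\{\det Q>0\}.
$$

**Lemma 2.** *For every $V\in\mathfrak g$ there are $b_V',b_V''\in\mathscr C$, independent of $h$ and $\Pi$, such that $b_V=h^{-1}b_V'+b_V''$ is a logarithmic derivative of $\Pi$ along $V$ on $U$.*

*Proof.* For $c\in\mathscr C^p$, set
$$
J(c)=\int\Bigl(\sum_{j,k\le m}D_j(a_{jk}c_k)+\sum_{k\le p}\beta_kc_k\Bigr)d\Pi .
$$
By (8), $J(c)=0$ whenever $c_k=F\,D_kG$. For $G=\langle\rho,\varphi_l\rangle$ we have $D_kG=Q_{kl}$, so $J(Q\mathbf F)=0$ for every $\mathbf F\in\mathscr C^p$.

If $c\in\mathscr C_U^p$, then $\det Q$ is bounded away from zero on the support of $c$, and so $Q^{-1}c\in\mathscr C^p$. Hence $J(c)=0$.

Given $F\in\mathscr C_U$ and $j\le m$, take $c_k=(a^{-1})_{kj}F$ for $k\le m$ and $c_k=0$ for $k>m$. This gives (5) for $V_j$, with
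$$
b_{V_j}=\frac2h\sum_{k\le m}(\Sigma^{-1})_{jk}\beta_k ,
$$
which has the required form. For general $V\in\mathfrak g$, fix an expression of $V$ through iterated brackets and apply Proposition 1. Formula (6) is linear in $(b_X,b_Y)$, so it preserves the dependence on $h$. ∎

Although (5) holds only on $U$, the functional $b_V$ is smooth on all of $\mathcal P_2$. We will evaluate it at a Dirac mass.

*Proof of Theorem 1.*

**Step 1: a contracting bracket.** By linear independence, there are distinct points $z_1,\dots,z_q$, with $1\le q\le p$, at which no nonzero combination of $V_1,\dots,V_p$ vanishes simultaneously. This property persists under small displacements of the points. Choose one more point $z_0$.

A dense subspace maps onto every finite-dimensional space of jets. So by (A1) there are $X,Y\in\mathfrak g$ with the following Taylor polynomials of order three, written in the coordinate $w=x-z_i$:
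$$
\begin{aligned}
X&=w, & Y&=-|w|^2w &&\text{at }z_0,\\
X&=e_1, & Y&=-\bigl(\tfrac12w_1^2,\,w_1w_2,\dots,w_1w_d\bigr) &&\text{at }z_1,\dots,z_q.
\end{aligned}
$$
Their bracket $V=[X,Y]$ equals $-2|w|^2w+O(|w|^4)$ near $z_0$, and $-w+O(|w|^3)$ near the other points.

Fix $r>0$ so small that the balls $B(z_i,2r)$ are disjoint and, with $O_i=B(z_i,r)$, the following hold:

- $w\cdot V\le-|w|^4$ on $O_0$, and $w\cdot V\le-|w|^2/2$ on $O_i$ for $i\ge1$;
- $|X|\le2$ and $X\cdot e_1\ge1/2$ on $B(z_i,2r)$ for $i\ge1$;
- every measure that charges each of $B(z_1,2r),\dots,B(z_q,2r)$ belongs to $U$.

The balls $O_i$ are forward invariant under $V$, and
$$
e^{tV}O_0\subset B\bigl(z_0,(2t)^{-1/2}\bigr),\qquad e^{tV}O_i\subset B(z_i,re^{-t/2})\quad(i\ge1). \tag{9}
$$

Take $b_X,b_Y$ from Lemma 2 and let $b_V=D_Xb_Y-D_Yb_X$. Both $X$ and $Y$ vanish at $z_0$, so (3) gives $b_V(\delta_{z_0})=0$. Cylinder functionals are Lipschitz for the $1$-Wasserstein distance. Therefore
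$$
|b_V(\rho)|\le\frac Kh\int\operatorname{dist}(x,z_0)\,d\rho(x), \tag{10}
$$
with $K\ge1$ independent of $h$ and $\Pi$. Set $\eta=h/(4K\operatorname{diam}\mathcal X)$, and for $\varepsilon>0$ define the open set
$$
A_\varepsilon=\{\rho:\ \rho(O_0)>1-\eta,\ \ \rho(O_i)>\varepsilon\text{ for }1\le i\le q\}.
$$
The next two steps show that $\Pi(A_\varepsilon)=0$.

**Step 2: a lower bound from continuity.** For $\rho\in A_\varepsilon$, the whole forward orbit under $V$ stays in $U$. By (9) and (10),
$$
|b_V(e^{sV}\rho)|\le\frac14+\frac{K}{h\sqrt{2s}}.
$$
Proposition 2 gives
$$
\Pi(e^{tV}A_\varepsilon)\ge\exp\Bigl(-\frac t4-\frac Kh\sqrt{2t}\Bigr)\Pi(A_\varepsilon). \tag{11}
$$

**Step 3: an upper bound from counting.** For $0\le s\le r/2$ and $i\ge1$, the map $e^{sX}$ sends $O_i$ into $B(z_i,2r)$. Hence $e^{sX}e^{tV}A_\varepsilon\subset U$, and Proposition 2 gives
$$
\Pi(e^{sX}e^{tV}A_\varepsilon)\ge e^{-r\|b_X\|_\infty}\,\Pi(e^{tV}A_\varepsilon). \tag{12}
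$$

Every measure in $e^{sX}e^{tV}A_\varepsilon$ gives mass more than $\varepsilon$ to $e^{sX}B(z_1,re^{-t/2})$. This last set lies within distance $O(e^{-t/2})$ of the point $e^{sX}z_1$, whose first coordinate increases with $s$ at speed at least $1/2$. We can therefore choose at least $ce^{t/2}$ values of $s\in[0,r/2]$ for which these subsets of $\mathcal X$ are pairwise disjoint.

A probability measure belongs to at most $1/\varepsilon$ of the corresponding sets $e^{sX}e^{tV}A_\varepsilon$. Summing (12) over the chosen values of $s$ gives
$$
\Pi(e^{tV}A_\varepsilon)\le\frac{e^{r\|b_X\|_\infty}}{c\,\varepsilon}\,e^{-t/2}.
$$
Comparison with (11) as $t\to\infty$ shows that $\Pi(A_\varepsilon)=0$. Since $A_\varepsilon$ is open,
$$
\mathcal S\cap A_\varepsilon=\emptyset\qquad\text{for every }\varepsilon>0. \tag{13}
$$

**Step 4: a large support produces a light cluster.** Suppose that some $\rho\in\mathcal S$ has at least $n$ support points, where $n>q/\eta$. Cut $\mathcal X$ into cubes by the hyperplanes $x_i\in c_i+(2\pi/R)\mathbb Z$, with $R\in\mathbb N$. Choose the offsets $c_i$ so that these hyperplanes are $\rho$-null, and take $R$ so large that at least $n$ cubes have positive mass.

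The flow of $\sum_i\sin(R(x_i-c_i))e_i$ contracts each open cube to its center. By Lemma 1 and closedness, $\mathcal S$ contains a finitely supported measure with at least $n$ atoms.

Among these atoms, choose $q$ whose total mass is at most $q/n<\eta$. When $d=1$, choose them consecutive on the circle, which is possible by averaging over cyclic blocks. A composition of flows moves them onto $\{z_1,\dots,z_q\}$ and moves the other atoms into $O_0$. Indeed, such compositions act transitively on configurations of a given number of distinct points, subject only to cyclic order when $d=1$.

By Lemma 1, the resulting measure belongs to $\mathcal S\cap A_\varepsilon$ for small $\varepsilon$, contradicting (13). Thus every measure in $\mathcal S$ has at most $q/\eta=4qK\operatorname{diam}(\mathcal X)/h$ support points. ∎

## 4 Examples

We consider a periodic counterpart of the moment-reconstruction problem in [OLY26, Section 4.2]. Let
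$$
\Lambda=\{e_j:1\le j\le d\}\cup\{e_j+e_l:1\le j\le l\le d\}.
$$
The features are $\cos(k\cdot x)$ and $\sin(k\cdot x)$ for $k\in\Lambda$, so that $-\Delta\varphi_j=\lambda_j\varphi_j$ with $\lambda_j=|k|^2$. The loss is
$$
\mathcal E_\gamma(\rho)=\frac12\sum_j\bigl(\langle\rho,\varphi_j\rangle-\gamma_j\bigr)^2,\qquad \gamma_j\sim\mathcal N(y_j,\sigma^2/\lambda_j)\ \text{independent}. \tag{14}
$$
Here SGD coincides with its Gaussian approximation. Up to a constant the objective is $\frac12|\Phi(\rho)-y|^2$, which is convex in $\rho$. For small $y$, the smooth positive density $1+2\sum_jy_j\varphi_j$ is a global minimizer.

**Proposition 3.** *The loss (14) satisfies Assumption 1.*

*Proof.* Only the density of $\mathfrak g$ needs an argument. Write $(k,v)$ for the field $e^{ik\cdot x}v$. Then
$$
[(k,v),(k',v')]=i\bigl(k+k',\ (k'\cdot v)v'-(k\cdot v')v\bigr).
$$
The complexification of $\mathfrak g$ contains $(\pm k,k)$ for $k\in\Lambda$. The frequencies $\pm e_l$ and $\pm2e_l$ generate $(ne_l,e_l)$ for all $n\in\mathbb Z$. For $j\ne l$,
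$$
[(-e_j,e_j),(e_j+e_l,e_j+e_l)]=i(e_l,2e_j+e_l),\qquad[(ne_l,e_l),(e_l,e_j)]=i((n+1)e_l,e_j).
$$
So we obtain $(ne_l,v)$ for all $n$, $l$ and $v$. If $k_l=0$ and $n\neq0$, then
$$
[(ne_l,v),(k,e_l)]=i\bigl(k+ne_l,\ (k\cdot v)e_l-nv\bigr),
$$
and the map $v\mapsto(k\cdot v)e_l-nv$ is invertible. Induction on the number of nonzero coordinates of $k$ gives all trigonometric polynomial vector fields. ∎

Define the inverse temperature
$$
\alpha=\frac2{h\sigma^2}.
$$
For the rest of this section we rescale the fields, keeping the notation $D_j=D_{V_j}$:
$$
V_j=\frac{\nabla\varphi_j}{\sqrt{\alpha\lambda_j}},\qquad b_j(\rho)=\alpha\langle\rho,\nabla\cdot V_j\rangle=-\sqrt{\alpha\lambda_j}\,\langle\rho,\varphi_j\rangle .
$$
The function $\sum_j|V_j|^2$ is constant. For $y=0$, formula (4) therefore becomes
$$
L_h=\sum_j(D_j^2+b_jD_j).
$$
On smooth densities $b_j=-\alpha D_jH$. Thus $L_h$ has the form of a Langevin generator for the formal Gibbs weight $e^{-\alpha H}$. In particular, $\Pi$ is a Gibbs state whenever
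$$
\int(D_jF+b_jF)\,d\Pi=0\qquad\text{for all }j\text{ and all }F\in\mathscr C. \tag{15}
$$

### 4.1 Solvable equilibria

Take $y=0$.

**The order $1/h$ is attained.** Suppose that $\alpha=N$ is an integer. Let $\Pi$ be the law of $\frac1N\sum_i\delta_{x_i}$, with the $x_i$ independent and uniform. Integration by parts on $\mathcal X^N$ gives (15), because $\sum_i\nabla\cdot V_j(x_i)=b_j(\rho)$. This is the mechanism behind stochastic Stein variational gradient descent [GR18]. For fixed $\sigma$ and $h=2/(N\sigma^2)$, we obtain a Gibbs state with exactly $2/(h\sigma^2)$ atoms.

**The density condition cannot be dropped.** On the circle, keep only the features $\cos x$ and $\sin x$. Their flows are Möbius maps and preserve the family of Poisson kernels $\rho_z$, $|z|<1$; see [MMS09]. They act on the parameter $z$ by maps that preserve $(1-|z|^2)^{-2}dz$, where $dz$ denotes area. Moreover, $H(\rho_z)=-\log(1-|z|^2)$.

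For $\alpha>1$, drawing $z$ with density proportional to $(1-|z|^2)^{\alpha-2}$ therefore gives a solution of (15) carried by smooth positive densities. By Theorem 1, adding the second harmonics destroys every Gibbs state of this kind.

### 4.2 Reconstruction from noisy moments

We return to the full model (14) and to the discrete iteration (1).

**Theorem 2.** *Let $\alpha>0$ not be an integer. There are $c,h_0>0$, depending only on $\alpha$ and $d$, with the following property. If $0<h\le h_0$, $\sigma^2=2/(\alpha h)$, $|y|\le h_0$ and $H(\rho_0)<\infty$, then almost surely*
$$
\liminf_{n\to\infty}\frac{H(\rho_n)}{nh}\ge c,
\qquad
\limsup_{n\to\infty}\frac1n\sum_{i<n}|\Phi(\rho_i)-y|^2\le\frac{1+\sum_{k\in\Lambda}|k|^2}{\alpha}.
$$

At low temperature the moments are therefore fitted accurately, while the entropy diverges. By Poincaré recurrence, no stationary law of the iteration charges the measures of finite entropy. Since $y$ ranges over a neighborhood of zero, the conclusion survives a small mismatch between drift and noise.

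We first turn the absence of solutions to (15) into a pointwise inequality. The Laplace-transform computation resembles the characterization of mixed Poisson measures in [AKR98]. The obstruction at the end, that a binomial law cannot have a fractional number of trials, is the kind used in [KLvR19]. A *polynomial functional* is a polynomial in finitely many $\langle\rho,f_i\rangle$ with smooth $f_i$.

**Lemma 3.** *If $\alpha>0$ is not an integer, there are polynomial functionals $F_1,\dots,F_m$ such that*
$$
\sum_j(D_jF_j+b_jF_j)\ge1\qquad\text{on }\mathcal P_2. \tag{16}
$$

*Proof.* Otherwise, the linear space of such sums contains no strictly positive function. By the Hahn–Banach theorem, it is then annihilated by a probability measure $\Pi$.

We have $\nabla\cdot[X,Y]=X\cdot\nabla(\nabla\cdot Y)-Y\cdot\nabla(\nabla\cdot X)$. The computation in Proposition 1, together with the density of $\mathfrak g$, therefore gives
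$$
\int\bigl(D_VF+\alpha\langle\rho,\nabla\cdot V\rangle F\bigr)\,d\Pi=0
$$
for all smooth $V$ and polynomial $F$. Summing a power series extends this to $F=e^{\langle\rho,f\rangle}$ with $f$ smooth. Taking $V=e^{-f/\alpha}W$ yields
$$
\int e^{\langle\rho,f\rangle}\,\langle\rho,e^{-f/\alpha}\,\nabla\cdot W\rangle\,d\Pi=0
$$
for every smooth field $W$. A measure on the torus that annihilates all divergences is a multiple of Lebesgue measure. Hence $\int e^{\langle\rho,f\rangle}\rho\,d\Pi$ is a multiple of $e^{f/\alpha}dx$.

Apply this with $tf$ in place of $f$. The function $Z(t)=\int e^{t\langle\rho,f\rangle}d\Pi$ satisfies
$$
\frac{Z'(t)}{Z(t)}=\frac{\int fe^{tf/\alpha}dx}{\int e^{tf/\alpha}dx},\qquad t\in\mathbb R .
$$
By bounded approximation we may take $f$ to be the indicator of an open set of volume $1/2$. Then $Z$ is entire, and $Z'/Z=e^{t/\alpha}/(1+e^{t/\alpha})$ as meromorphic functions. The right side has residue $\alpha$ at $t=i\pi\alpha$. Residues of the logarithmic derivative of an entire function are integers, which is a contradiction. ∎

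The proof of Theorem 2 compares the iteration with a time-reversed motion of $M$ sampled points. Such likelihood ratios are familiar from fluctuation theorems [LS99]. The relation between entropy and volume contraction for flows without interaction is studied in [Bax89]. Since a Gaussian step need not be injective, we also use two published facts.

- **Khovanskii [Kho91].** Consider $d$ equations that are polynomials of bounded degree in $x_i,\cos x_i,\sin x_i$, $1\le i\le d$. In a fixed bounded box, the number of nondegenerate solutions is bounded independently of the coefficients.
- **Carbery–Wright [CW01].** A nonzero polynomial $P$ of degree at most $d$ in a standard Gaussian vector satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le C_d\,t^{1/d}$.

*Proof of Theorem 2.* Constants may depend on $\alpha$ and $d$. Those marked $O_M$ may also depend on the integer $M$ introduced below. All estimates are uniform in $\rho$.

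**Step 1: the update maps.** Write $g_\zeta=\mathrm{Id}+\sum_j\zeta_jV_j$. The iteration is
$$
\rho_{n+1}=(g_{\zeta_n})_\#\rho_n,\qquad\zeta_n=h\tilde b(\rho_n)+\sqrt{2h}\,\xi_n,\qquad\tilde b_j=b_j+\sqrt{\alpha\lambda_j}\,y_j,
$$
with independent standard Gaussian vectors $\xi_n$.

Choose $r_0>0$ so that $\|\nabla g_\zeta-I\|_\infty\le1/2$ for $|\zeta|\le r_0$. For these $\zeta$, the map $g_\zeta$ is a diffeomorphism. For general $\zeta$, the equation $g_\zeta(x)=x'$ on the torus lifts to at most $C(1+|\zeta|)^d$ systems on $[0,2\pi]^d$. By Khovanskii's theorem, the number of regular preimages of any point is at most
$$
\kappa(\zeta)=\begin{cases}1,&|\zeta|\le r_0,\\ C(1+|\zeta|)^d,&|\zeta|>r_0.\end{cases}
$$
For small $h$, the event $|\zeta_n|>r_0$ has conditional probability at most $e^{-c_1/h}$, with $c_1>0$.

Define
$$
S_n=-\int\log|\det\nabla g_{\zeta_n}|\,d\rho_n.
$$
Given $\rho_n$ and $x$, the determinant is a polynomial in $\xi_n$ of degree at most $d$, within $O(\sqrt h)$ of $1$ in $L^2$. The Carbery–Wright inequality then gives $\mathbb E[S_n^2\mid\rho_n]\le C$. In particular $S_n$ is almost surely finite.

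By the area formula, each $\rho_n$ has a density, and $\rho_{n+1}(g_{\zeta_n}x)\ge\rho_n(x)/|\det\nabla g_{\zeta_n}(x)|$ for $\rho_n$-almost every $x$. Hence
$$
H(\rho_n)\ge H(\rho_0)+\sum_{i<n}S_i. \tag{17}
$$

**Step 2: comparison with a reversed motion.** Write the functionals of Lemma 3 as $F_j=\langle\rho^{\otimes k_0},\psi_j\rangle$ with $\psi_j$ smooth. For $0<\varepsilon<1$ and an integer $M>\max(k_0,\alpha)$, define on $\mathcal X^M$
$$
\theta_j(\mathbf x)=-\frac\alpha M\sum_{l=1}^M\nabla\cdot V_j(x_l)+\varepsilon\psi_j(x_1,\dots,x_{k_0}).
$$
Let $g_\zeta$ act on each coordinate of $\mathbf x$, and set
$$
R_n=\frac1{4h}\int\Bigl(|\zeta_n-h\tilde b(\rho_n)|^2-|\zeta_n-h\theta(g_{\zeta_n}\mathbf x)|^2\Bigr)\,d\rho_n^{\otimes M}(\mathbf x)-M\log\kappa(\zeta_n).
$$
We claim that
$$
\mathbb E\exp\Bigl(\sum_{i<n}(R_i-MS_i)\Bigr)\le e^{MH(\rho_0)}. \tag{18}
$$

Let $\pi_h$ be the density of $\mathcal N(0,2hI)$, and put
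$$
w(\mathbf x,\zeta)=\kappa(\zeta)^{-M}\,\pi_h\bigl(\zeta-h\theta(g_\zeta\mathbf x)\bigr)\prod_{l=1}^M|\det\nabla g_\zeta(x_l)| .
$$
For every Borel $f\ge0$, the area formula gives
$$
\iint f(g_\zeta\mathbf x)\,w(\mathbf x,\zeta)\,d\mathbf x\,d\zeta
\le\iint f(\mathbf x')\,\pi_h(\zeta-h\theta(\mathbf x'))\,d\mathbf x'\,d\zeta=\int f\,d\mathbf x'.
$$
Set $\mathbf x_{i+1}=g_{\zeta_i}\mathbf x_i$. Iterating the last inequality shows that
$$
W(\zeta_0,\dots,\zeta_{n-1})=\int\prod_{i<n}w(\mathbf x_i,\zeta_i)\,d\mathbf x_0
$$
has integral at most one.

For a fixed sequence $(\zeta_i)$, if $\mathbf x_0$ has law $\rho_0^{\otimes M}$, then $\mathbf x_i$ has law $\rho_i^{\otimes M}$. Jensen's inequality with respect to $\rho_0^{\otimes M}$ therefore gives
$$
W\ge e^{-MH(\rho_0)}\exp\Bigl(\sum_{i<n}(R_i-MS_i)\Bigr)\prod_{i<n}\pi_h\bigl(\zeta_i-h\tilde b(\rho_i)\bigr).
$$
The last product is the joint density of $(\zeta_0,\dots,\zeta_{n-1})$. Integration proves (18). By Markov's inequality and the Borel–Cantelli lemma,
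$$
\limsup_{n\to\infty}\frac1n\sum_{i<n}(R_i-MS_i)\le0\qquad\text{almost surely}. \tag{19}
$$

**Step 3: one-step estimates.** Condition on $\rho_n=\rho$, and denote the conditional expectation by $\mathbb E_\rho$. On $|\zeta_n|\le r_0$, use
$$
-\log\det(I+A)=-\operatorname{tr}A+\tfrac12\operatorname{tr}(A^2)+O(|A|^3).
$$
The complementary event contributes an exponentially small error, by Step 1 and Cauchy–Schwarz.

Since $\sum_j(\nabla V_j)V_j=\frac12\nabla\sum_j|V_j|^2=0$, taking the divergence gives
$$
\sum_j\operatorname{tr}\bigl((\nabla V_j)^2\bigr)=-\sum_jV_j\cdot\nabla(\nabla\cdot V_j).
$$
It follows that
$$
\alpha\,\mathbb E_\rho S_n=-h\Bigl(|b|^2+\sum_jD_jb_j\Bigr)+O(h|y|+h^{3/2}). \tag{20}
$$

Let $\mathbf V_j=\sum_lV_j(x_l)\cdot\nabla_{x_l}$, so that $\theta(g_\zeta\mathbf x)=\theta(\mathbf x)+\sum_j\zeta_j\mathbf V_j\theta(\mathbf x)+O_M(|\zeta|^2)$. Expanding the squares in $R_n$, and noting that $\mathbb E_\rho\log\kappa(\zeta_n)$ is exponentially small, we get
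$$
\mathbb E_\rho R_n=h\int\Bigl(\sum_j\mathbf V_j\theta_j-\frac14|\tilde b-\theta|^2\Bigr)d\rho^{\otimes M}+O_M(h^{3/2}).
$$
The first term is computed exactly:
$$
\int\mathbf V_j\theta_j\,d\rho^{\otimes M}=-D_jb_j+\varepsilon D_jF_j .
$$
The empirical average in $\theta_j$ has mean $-b_j$ and variance $O(1/M)$. Consequently,
$$
\frac14\int|\tilde b-\theta|^2d\rho^{\otimes M}=|b|^2-\varepsilon\sum_jb_jF_j+O(\varepsilon^2+M^{-1/2}+|y|).
$$
Combining these identities with (20) and (16),
$$
\mathbb E_\rho(R_n-\alpha S_n)\ge h\bigl[\varepsilon-C(\varepsilon^2+M^{-1/2}+|y|)\bigr]-O_M(h^{3/2}).
$$
Choose first $\varepsilon$ small, then $M$ large, and finally $h_0$ small. The right side is then at least $\varepsilon h/2$.

**Step 4: summation.** The variables $R_n$ and $S_n$ have bounded conditional second moments. The strong law for martingales gives, almost surely,
$$
\liminf_{n\to\infty}\frac1n\sum_{i<n}(R_i-\alpha S_i)\ge\frac{\varepsilon h}2.
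$$
Together with (19), this yields
$$
\liminf_{n\to\infty}\frac1{nh}\sum_{i<n}S_i\ge\frac{\varepsilon}{2(M-\alpha)}=:c .
$$
The first assertion now follows from (17).

By the same strong law, the averages of $\mathbb E_{\rho_i}S_i$ have a positive lower limit. In (20), we have $\sum_jD_jb_j=-\sum_{k\in\Lambda}|k|^2$ and $|b|^2\ge\alpha|\Phi-y|^2-O(|y|)$. Hence
$$
\limsup_{n\to\infty}\frac\alpha n\sum_{i<n}|\Phi(\rho_i)-y|^2\le\sum_{k\in\Lambda}|k|^2+O(|y|+\sqrt h).
$$
Decreasing $h_0$ proves the second assertion. ∎

## 5 Conclusion

For smooth losses with finitely many sufficiently rich features, the Gaussian model of SGD over $\mathcal P_2$ can satisfy detailed balance only as a finite particle system. The number of particles is at most of order $1/h$, and this order is sharp. The reason is that a continuous drift responds to a cluster in proportion to its mass, while the number of positions available to the cluster does not depend on its mass. In the moment-reconstruction problem, the absence of the formal Gibbs law forces a positive rate of entropy growth for the algorithm itself.

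The results have three limitations. Theorem 1 uses finite-rank noise when it inverts the Gram matrix, and we have not proved it for Gaussian fields of infinite rank. It also concerns only reversible laws, so it does not exclude nonreversible steady states with densities for other losses. Finally, Theorem 2 takes $h$ small with $h\sigma^2$ fixed. It does not cover integer $\alpha$, or the regime in which $\sigma$ is fixed and $h\to0$.
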